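# On the Price of the Ambient Dimension in Vector Field Reconstruction from Noisy ODE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henneuse (2025) obtained pointwise minimax rates for recovering a bounded Lipschitz vector field on $\mathbb R^D$ from $n$ trajectories observed at $m$ times in Gaussian noise, with exactly known initial values drawn from an $(a,b)$-standard distribution. The exponents in these rates do not involve $D$, but the constants may. We study how far $D$ can be removed, for the Euclidean loss, $b>1$ and $D\ge\lceil b\rceil+2$.

In the original model it cannot be removed: the sample size $nm$ must be replaced by $nm/D$. If the flow preserves the support of the initial distribution, or the distribution itself, the risk can be made small uniformly in $D$. For $m\ge n^{5/b}$, its supremum over $D$ has order $n^{-1/b}$ when $b\le2$. When $b>2$, the order is $n^{-1/(2b-2)}$ for an invariant support and $n^{-(b+1)/((b-1)(b+4))}$ for an invariant distribution. In this range of $m$ we also determine the joint dependence on $n$, $m$ and $D$. These orders hold up to logarithmic factors, except at $b=2$, where the gap is $n^{o(1)}$.

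## Introduction

Many systems are recorded through a very large number of coordinates, although their states occupy a set of small dimension. Suppose that such a system obeys
$$y'=f(y),\qquad f:\mathbb R^D\to\mathbb R^D .$$
Can $f$ be recovered from noisy trajectories with an accuracy that is independent of $D$?

Minimax rates for vector fields were established by Schötz (2026) and Schötz and Siebel (2024) for observations covering a full-dimensional domain. Yi, Balakrishnan and Mena (2026) treat time-dependent fields from noiseless trajectories and from snapshots. These works fix the dimension. The closest work is Henneuse (2025), where the initial values are drawn from a distribution giving mass at least of order $r^b$ to balls of radius $r$ centered on its support. For Lipschitz fields and $b\le D-1$, the pointwise minimax rate is shown there to be
$$\max\Big((nm)^{-\frac1{5+b}},\ n^{-\frac1b},\ m^{-1}\Big),\tag{1}$$
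up to a logarithm and to constants that may depend on $D$. This leaves open what happens when $D$ grows with the sample.

The difficulty is that $f(x)$ is a vector whose direction has to be found among $D$ noisy coordinates. If trajectories stay on the set from which the initial values are drawn, these noiseless points also carry information on the direction. Such information is exploited by the method of snapshots (Sirovich, 1987) and by the tangent-constrained estimators of Huang et al. (2025). We quantify how much it is worth.

**Contributions.** We take $b>1$ and $D\ge\lceil b\rceil+2$.

- In Henneuse's model, the minimax rate uniformly in $D$ is (1) with $nm$ replaced by $nm/D$, truncated at $1$, up to a logarithm.
- For $b>2$, we construct systems with an invariant support, and systems with an invariant distribution, for which the term $n^{-1/b}$ cannot be attained uniformly in $D$, whatever $m$ is. The exponents drop to $1/(2b-2)$ and $(b+1)/((b-1)(b+4))$.
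- For $m\ge n^{5/b}$, which up to logarithms is Henneuse's time-rich regime, a projection estimator attains both exponents. For $b\le2$ it attains the exponent $1/b$. In this regime, invariance therefore removes the polynomial cost of $D$ exactly when $b\le2$.

**Organization.** Section 1 describes the models and the estimator. Section 2 states the bounds, and Section 3 gives two geometric consequences. The proofs are in the Appendix.

## 1 Framework and method

### 1.1 Framework

**Assumption on the vector field.** The field belongs to $\operatorname{Lip}(L,M)$: it is $L$-Lipschitz and bounded by $M$ for the Euclidean norm. Its flow is $(\phi_t)_{t\in\mathbb R}$.

**Assumption on the initial values.** Their distribution $\mu$, with support $\mathcal X$, is $(a,b)$-standard:
$$\mu(B(y,r))\ge\min(ar^b,1)\qquad\text{for all }y\in\mathcal X,\ r>0 .$$
Balls are closed. Throughout, $b>1$ and $\beta=b-1$.

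**Regression setting.** We observe independent $X_1,\dots,X_n\sim\mu$ and
$$Y_{ij}=\phi_{t_j}(X_i)+\sigma\varepsilon_{ij},\qquad t_j=jT/m,\quad 1\le j\le m,$$
where the $\varepsilon_{ij}\sim\mathcal N(0,I_D)$ are independent of each other and of the $X_i$.

**Three models.** We consider classes $\mathcal M_0\supset\mathcal M_1\supset\mathcal M_2$ of pairs $(f,\mu)$.

- The *free* model $\mathcal M_0$ imposes nothing more. It is the model of Henneuse (2025).
- The *confined* model $\mathcal M_1$ requires $\phi_t(\mathcal X)=\mathcal X$ for all $t$.
- The *stationary* model $\mathcal M_2$ requires every $\phi_t$ to preserve $\mu$.

**Goal.** With $\operatorname{Env}_f(\mathcal X,T)=\bigcup_{0\le t\le T}\phi_t(\mathcal X)$, we study
$$R_s(n,m,D)=\inf_{\hat f}\ \sup_{(f,\mu)\in\mathcal M_s}\ \sup_{x\in\operatorname{Env}_f(\mathcal X,T)}\mathbb E\|\hat f(x)-f(x)\| .$$
All constants, including the threshold in "$n$ large", depend only on $L,M,a,b,T,\sigma$. **They never depend on $D$.**

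### 1.2 Estimator

We keep the three-step architecture of Henneuse (2025) and add two projections.

Fix a bandwidth $h\in[1/m,1/6]$. Put $k=\lceil mh\rceil$, $\Delta=kT/m$ and $J=\lfloor m/(3k)\rfloor$, and let $T_j=3(j-1)\Delta$ for $1\le j\le J$. For $l=1,2,3$, let $\bar Y^{l}_{ij}$ be the mean of the $k$ observations of trajectory $i$ made in $(T_j+(l-1)\Delta,\,T_j+l\Delta]$.

- **Step 1 (Positions).** Let $W_{ij}$ be the mean of $\bar Y^1_{i'j}$ over the $i'$ with $\|X_{i'}-X_i\|\le h$. In the free model set $\hat y_{ij}=W_{ij}$. In the other two, let $\hat y_{ij}$ be a point of $\{X_1,\dots,X_n\}$ closest to $W_{ij}$.
- **Step 2 (Velocities).** Set $\hat v_{ij}=(\bar Y^3_{ij}-\bar Y^2_{ij})/\Delta$.
- **Step 3 (Reconstruction).** Let $\mathcal I=\{(i,j):\|\hat y_{ij}-x\|\le K_0h\}$, for a constant $K_0$ fixed in Appendix C. The *plain estimator* is the mean of the $\hat v_{ij}$ over $\mathcal I$, or $0$ if $\mathcal I$ is empty. The *projected estimator* is its orthogonal projection onto
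$$V=\operatorname{span}\{X_i-x:(i,j)\in\mathcal I\}.$$

Either estimator is finally projected onto $B(0,M)$.

**Remark 1.** We average $|\mathcal I|$ independent noise vectors and keep at most $|\mathcal I|$ directions. The noise in the projected estimator is therefore bounded independently of $D$. The main work is to show that $f(x)$ is close to $V$.

## 2 Main results

Define
$$\kappa_1=\min\Big(\frac1b,\frac1{2b-2}\Big),\qquad \kappa_2=\min\Big(\frac1b,\frac{b+1}{(b-1)(b+4)}\Big)=\frac{1+4\kappa_1}{b+4}.$$
Both equal $1/b$ when $b\le2$, and $\kappa_1<\kappa_2<1/b$ when $b>2$. Put $\ell=\ln n$ if $b\ne2$, and $\ell=\exp\sqrt{\ln n}$ if $b=2$.

**Theorem 1.** *For $n$ large, all $m,D\ge1$ and $s\in\{1,2\}$,*
$$R_0\le C\max\Big(\Big(\frac D{nm}\Big)^{\frac1{5+b}},\Big(\frac{\ln n}n\Big)^{\frac1b},\frac1m\Big),\tag{2}$$
$$R_s\le C\max\Big(\Big(\frac D{nm}\Big)^{\frac1{4+b}},\Big(\frac{\ln n}n\Big)^{\frac1b},\frac1m\Big),\tag{3}$$
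$$R_s\le C\max\big(m^{-1/5},\ \ell^{C}n^{-\kappa_s}\big).\tag{4}$$

The plain estimator gives (2) and (3), and the projected estimator gives (4). The next theorem limits any improvement.

**Theorem 2.** *For $n$ large, all $m\ge1$, all $D\ge\lceil b\rceil+2$ and $s\in\{1,2\}$,*
$$R_0\ge c\max\Big(\min\Big(1,\frac D{nm}\Big)^{\frac1{5+b}},\ n^{-\frac1b},\ \frac1m\Big),\tag{5}$$
$$R_s\ge c\max\Big(n^{-\frac1b},\ \min\Big(\Big(\frac D{nm}\Big)^{\frac1{4+b}},\,n^{-\kappa_s}\Big)\Big).\tag{6}$$

Since $R_0\le M$, the bound (5) is sharp up to a logarithm. In particular, the free risk is bounded away from zero when $D\ge nm$.

Suppose now that $m\ge n^{5\kappa_s}$, which holds whenever $m\ge n^{5/b}$. Then $m^{-1/5}\le n^{-\kappa_s}$ and $1/m\le n^{-1/b}$. Taking the better of (3) and (4) shows that **(6) is sharp up to a factor $C\ell^C$ in this range of $m$**. For $b>2$ there are three regimes:

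- If $D\le mn^{-4/b}$, the rate is $n^{-1/b}$.
- For intermediate $D$, the rate is $(D/nm)^{1/(4+b)}$.
- If $D\ge mn^{1-(4+b)\kappa_s}$, the rate is $n^{-\kappa_s}$ and no longer grows with $D$.

For example, when $b=3$, the rate $n^{-1/3}$ deteriorates to $n^{-2/7}$ in the stationary model and to $n^{-1/4}$ in the confined model.

**Remark 2.** The threshold $b=2$ has a simple interpretation. Changing the velocity by $h$, over a distance $h$ and in a new direction, displaces trajectories by $h^2$. The initial values that reveal this direction can be restricted to a ball of radius $h$, of mass $h^b$. They can also be restricted to a tube of radius $h^2$ around an orbit, of mass $h^{2b-2}$. The tube is the lighter of the two exactly when $b>2$.

**Remark 3.** The second option puts most of the nearby mass on a curve that crosses the orbits, which stationarity forbids. Our stationary example instead masks the displacement by a random roughness of the support. Using a rough random function in place of noise is familiar from variance estimation (Wang et al., 2008). Here the roughness must also be compatible with a Lipschitz flow.

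## 3 Geometric corollaries

The new exponents also answer a question in which there is no noise: how well does the span of $n$ independent states approximate the velocity? Let $V_\infty=\operatorname{span}\{X_i-x:i\le n\}$.

**Corollary 1.** *For $b>2$, $s\in\{1,2\}$ and $n$ large,*
$$c\,n^{-\kappa_s}\le\sup_D\ \sup_{(f,\mu)\in\mathcal M_s}\ \sup_{x\in\mathcal X}\mathbb E\operatorname{dist}(f(x),V_\infty)\le\ell^Cn^{-\kappa_s}.$$

The obstruction disappears under control of the reach, the largest radius within which every point has a unique nearest point in $\mathcal X$.

**Corollary 2.** *Let $b\ge2$ be an integer and let $(f,\mu)\in\mathcal M_1$. Suppose that $\mathcal X$ is a smooth compact $b$-dimensional submanifold without boundary, of reach at least $\tau_0$. For $n$ and $m$ large, the projected estimator with a suitable bandwidth has risk at most*
$$C\max\big(m^{-1/5},(\ln n/n)^{1/b}\big)$$
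*at every $x\in\mathcal X$. Here constants may also depend on $\tau_0$, but not on $D$.*

For integer $b\ge3$, the stationary examples giving the term $n^{-\kappa_2}$ live on smoothly embedded copies of a circle times a cube, with bounded bi-Lipschitz distortion. The loss thus does not require a fractal support.

## 4 Conclusion and perspectives

A low-dimensional set of initial values does not by itself give a guarantee uniform in $D$. Invariance does, and in the time-rich regime it preserves the exponent $1/b$ exactly when $b\le2$.

For $m<n^{5\kappa_s}$, our bounds in the confined and stationary models remain valid but do not match in general. We leave this range open, as well as the exact logarithmic factors.

## Appendix A. Proof of Theorem 1 and Corollaries 1 and 2

We repeatedly use the Grönwall bounds
$$\|\phi_t(y)-\phi_t(y')\|\le e^{L|t|}\|y-y'\|,\qquad\|f(\phi_t(y))\|\le e^{L|t|}\|f(y)\| .$$
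By standardness, an $r$-separated subset of $\mathcal X$ has at most $C(1+r^{-b})$ points.

Let $h_n=C_1(\ln n/n)^{1/b}$ with $C_1$ large, and
$$V_h=\operatorname{span}\{X_i-x:\ \|\phi_t(X_i)-x\|\le h\text{ for some }t\in[0,T]\}.$$
The following two lemmas are proved in Appendix C.

**Lemma 1.** *Let $\max(h_n,1/m,(nm)^{-1/(4+b)})\le h\le1/6$ and $x\in\operatorname{Env}_f(\mathcal X,T)$.*

1. *The plain estimator has risk at most $Ch$ in $\mathcal M_0$ if $nmh^{5+b}\ge D$, and in $\mathcal M_1$ if $nmh^{4+b}\ge D$.*
2. *In $\mathcal M_1$, if $mh^5\ge1$, the projected estimator has risk at most $Ch+\mathbb E\operatorname{dist}(f(x),V_h)$.*
3. *In $\mathcal M_1$, if $mh^5\ge n$, projecting onto $V_\infty$ instead of $V$ gives risk at most $Ch+\mathbb E\operatorname{dist}(f(x),V_\infty)$.*

**Lemma 2.** *There is a constant $A$ such that, for $n$ large, $s\in\{1,2\}$, $(f,\mu)\in\mathcal M_s$, $x\in\mathcal X$ and $h\ge\ell^An^{-\kappa_s}$,*
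$$\mathbb E\operatorname{dist}(f(x),V_h)\le h .$$

**Proof of Theorem 1.** For (2) and (3), take the smallest $h$ satisfying the lower constraints of Lemma 1(1). For (4), take $h=\max(m^{-1/5},h_n,\ell^An^{-\kappa_s})$, which satisfies $nmh^{4+b}\ge1$, and combine Lemma 1(2) with Lemma 2. If the chosen $h$ exceeds $1/6$, the zero estimator suffices. ∎

**Proof of Corollary 1.** The upper bound follows from Lemma 2. For the lower bound, take $m=n^6$, $D=nm$ and $h=h_n$. Lemma 1(3) and (6) show that the supremum is at least $cn^{-\kappa_s}-Ch_n$. Since $b>2$, we have $h_n=o(n^{-\kappa_s})$. ∎

**Proof of Corollary 2.** We use two facts about reach. First, $\operatorname{dist}(y-x,T_x\mathcal X)\le\|y-x\|^2/(2\tau_0)$ for $y\in\mathcal X$ (Federer, 1959, Theorem 4.18). Second, unit-speed geodesics have acceleration at most $1/\tau_0$ (Niyogi et al., 2008, Proposition 6.1).

Take $h=\max(m^{-1/5},h_n)$, which we may assume is at most $\min(\tau_0,1/6)$. As shown in the proof of Lemma 1, the sample is $h/8$-dense in $\mathcal X$ with probability at least $1-1/n$. Work on this event.

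Let $e\perp V_h$ be a unit vector with tangential component $\alpha u$, where $\alpha\ge0$ and $\|u\|=1$. Follow the geodesic from $x$ in direction $u$ for a length $h/2$, and choose $X_i$ within $h/8$ of its endpoint. Then $\|X_i-x\|\le h$ and $\langle u,X_i-x\rangle\ge h/4$, so
$$0=\langle e,X_i-x\rangle\ge\alpha h/4-h^2/(2\tau_0).$$
Invariance makes $f(x)$ tangent. Hence $\operatorname{dist}(f(x),V_h)\le2Mh/\tau_0$, and Lemma 1(2) concludes. ∎

## Appendix B. Proof of Theorem 2

### B.1 A reduction

Most of our examples are graphs over a family of rotating circles. Put
$$\omega=\min(1,L/2,1/T),\qquad\mathbb T=\mathbb R/(2\pi/\omega)\mathbb Z,\qquad d=\lceil b\rceil-1 .$$
Equip $\Omega=\mathbb T\times[0,1]^d$ with the distance $\max(|u-u'|,\|w-w'\|)$. For $p=(u,w)$, write $p+t=(u+t,w)$. For a function $g$, write $[g]=\operatorname{Lip}(g)+\operatorname{Lip}(\partial_ug)$.

**Lemma 3.** *There is $c_*=c_*(b,\sigma)>0$ with the following property. Let $\nu$ be a probability measure on $\Omega$ with support $S$, such that $\nu(B(p,r))\ge r^b/C_0$ for $p\in S$ and $r\le1$. Let $p_0\in S$. Let $\psi_0,\dots,\psi_K$ be real functions on $S+\mathbb R$ that vanish at $p_0$ and satisfy*
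$$\Big[\sum_{k=0}^K\xi_k\psi_k\Big]\le C_0\quad\text{for all }\xi\in[-1,1]^{K+1},\qquad\partial_u\psi_k(p_0)=0\quad\text{for }k\ge1 .$$
*Let $P_1,\dots,P_n$ be independent with law $\nu$. Suppose that, with probability at least $1/2$, there is $\alpha\in\mathbb R^K$ for which $g=\psi_0-\sum_{k\ge1}\alpha_k\psi_k$ satisfies*
$$g(P_i)=0\ \text{ for all }i,\qquad\|\alpha\|^2+\frac1D\sum_{i,j}g(P_i+t_j)^2\le c_* .\tag{7}$$
*Then $R_0\ge c|\partial_u\psi_0(p_0)|$, where $c$ may depend on $C_0$. The same holds for $R_1$ if $S$ is shift-invariant, and for $R_2$ if $\nu$ is shift-invariant.*

*Proof.* Put $D'=D-d-2$, so that $D'\ge D/(d+3)$. For an array $(\xi_{kl})$ with entries in $[-1,1]$, and constants $\rho,\gamma\in(0,1]$, define
$$G=\frac1{\sqrt{D'}}\Big(\sum_{k=0}^K\xi_{kl}\psi_k\Big)_{l\le D'},\qquad\iota(u,w)=\rho\,\big(\cos\omega u,\ \sin\omega u,\ w,\ \gamma G(u,w)\big)\in\mathbb R^D .$$
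Let $\mu$ be the image of $\nu$ under $\iota$, and set $f(\iota(p))=\partial_u\iota(p)$ for $p\in S+\mathbb R$.

The maps $G$ and $\partial_uG$ are $C_0$-Lipschitz, and $\|\iota(p)-\iota(p')\|\ge(2\rho\omega/\pi)\operatorname{dist}(p,p')$. Thus $f$ has Lipschitz constant at most $\omega+\gamma C_0\pi/(2\omega)$, which is at most $L$ for small $\gamma$. Since $\iota$ is $\rho(2+C_0)$-Lipschitz, a small $\rho$ makes $\|f\|\le M$ and makes $\mu$ $(a,b)$-standard.

Kirszbraun's theorem extends $f$ to $\mathbb R^D$ with the same Lipschitz constant, and composing with the projection onto $B(0,M)$ puts it in $\operatorname{Lip}(L,M)$. By uniqueness of solutions, $\phi_t(\iota(p))=\iota(p+t)$. Hence $(f,\mu)$ lies in the required model. The point $x=\iota(p_0)\in\mathcal X$ does not depend on $\xi$.

We now use Assouad's argument (see Tsybakov, 2009). Draw the $\xi_{kl}$ independently, with $\xi_{0l}$ uniform on $\{\pm1\}$ and the others of density $\cos^2(\pi y/2)$ on $[-1,1]$. Write $X_i=\iota(P_i)$ and condition on the $P_i$. The last $D'$ coordinates of the data then form independent experiments, and the other coordinates carry no information on $\xi$.

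Suppose that (7) holds. When $\xi_{0l}=\pm1$, we have
$$\sum_{k\ge0}\xi_{kl}\psi_k=\pm g+\sum_{k\ge1}(\xi_{kl}\pm\alpha_k)\psi_k .$$
Because $g(P_i)=0$, the data of experiment $l$ are the same function, for both signs, of the independent variables
$$\xi_{kl}\pm\alpha_k\qquad\text{and}\qquad\varepsilon_{ij}^{(l)}\pm\frac{\rho\gamma\,g(P_i+t_j)}{\sigma\sqrt{D'}} .$$

For an absolutely continuous square root $\sqrt\varphi$ of a density,
$$\int\big(\sqrt{\varphi(\cdot+y)}-\sqrt{\varphi(\cdot-y)}\big)^2\le4y^2\int\big((\sqrt\varphi)'\big)^2.$$
The right side is $\pi^2y^2$ for our prior and $y^2$ for the Gaussian. Squared Hellinger distance is subadditive over products and dominates squared total variation. The two signs therefore satisfy
$$\mathrm{TV}^2\le\pi^2\|\alpha\|^2+\frac{d+3}{\sigma^2D}\sum_{i,j}g(P_i+t_j)^2\le\frac14$$
if $c_*$ is small.

The corresponding coordinate of $f(x)$ is $\xi_{0l}\rho\gamma\,\partial_u\psi_0(p_0)/\sqrt{D'}$. Any estimator of it has conditional mean absolute error at least half its modulus. Use $\|y\|\ge\sum_l|y_l|/\sqrt{D'}$ and average over the $P_i$. The Bayes risk is at least $\rho\gamma|\partial_u\psi_0(p_0)|/4$. ∎

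Fix a smooth even $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $(-1,1)$. For $h\le1/4$, define on $\mathbb T$ and $\Omega$
$$\theta(u)=hu\,\chi(u/h),\qquad\psi(u,w)=\theta(u)\,\chi(\|w\|/h),$$
taking for $u$ the representative closest to $0$. Then $|\theta|\le h^2$, $|\theta'|\le Ch$, $|\theta''|\le C$, $\theta'(0)=h$ and $[\psi]\le C$.

In B.2 and B.3 we take $K=0$ and identify $w\in[0,1]$ with $(w,0,\dots,0)$.

### B.2 The free model

Let $\nu$ be the law of $(0,w)$, where $w$ has density $bw^{b-1}$ on $[0,1]$. It satisfies the mass condition. Take $\psi_0=\psi$ and $p_0=(0,0)$. Then $\psi(P_i)=0$ for all $i$.

At most $mh/T$ of the times $t_j$ lie in $(0,h)$. Therefore
$$\mathbb E\sum_{i,j}\psi(P_i+t_j)^2\le nmh^{5+b}/T .$$
By Markov's inequality, Lemma 3 applies with $h=c\min(1,D/nm)^{1/(5+b)}$. It also applies with $h=c/m$, since the sum then vanishes. This gives the first and last terms of (5).

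### B.3 The confined model, $b>2$

Start from the product of the uniform law on $\mathbb T$ and the density $\beta w^{\beta-1}$ on $[0,1]$. Move every point $(u,w)$ with $2h^2<w<h$ to $(u,h^2+\theta(u))$, and call the resulting measure $\nu$. Its support
$$S=\mathbb T\times\big([0,2h^2]\cup[h,1]\big)$$
is shift-invariant.

We check the mass condition at $p=(u,w)\in S$ for $r\le1$. Before the move, a $w$-interval of length $r'$ has mass at least $(r')^\beta$.

- If $w\ge h$ or $r\le2h^2$, then $[w-r,w+r]$ contains an unmoved interval of length $r/2$.
- Otherwise $B(p,r)$ contains $\{(u',w'):|u'-u|\le r,\ w'\le r\}$, which the move maps into itself.

In both cases $\nu(B(p,r))\ge cr^b$.

Set $p_0=(0,h^2)$ and
$$\psi_0(u,w)=\begin{cases}h^2+\theta(u)-w,&w\le2h^2,\\0,&w\ge h.\end{cases}$$
The two components of $S$ are at least $h/2$ apart, so $[\psi_0]\le C$. Also $\psi_0(p_0)=0$ and $\partial_u\psi_0(p_0)=h$.

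Let $E$ be the event that no point was drawn in $\{w\le2h^2\}$ before the move. Then $\mathbb P(E^c)\le n(2h^2)^\beta$, and $\psi_0(P_i)=0$ for all $i$ on $E$. For a moved point $P_i=(u_i,w_i)$, we have $\psi_0(P_i+t)=\theta(u_i+t)-\theta(u_i)$. Consequently
$$\mathbb E\Big[\mathbf 1_E\sum_{i,j}\psi_0(P_i+t_j)^2\Big]\le4nm\,h^\beta\,\mathbb E\,\theta(u_1)^2\le Cnmh^{4+b}.$$
Lemma 3 thus applies with $h=c\min\big((D/nm)^{1/(4+b)},n^{-1/(2b-2)}\big)$.

### B.4 The stationary model, $b>2$

Let $\nu'$ be the $d$-fold product of the equal-weight self-similar measure for the maps $w\mapsto\lambda w$ and $w\mapsto1-\lambda+\lambda w$, where $\lambda=2^{-d/\beta}\le1/2$. For integer $b$ this is Lebesgue measure on the cube. Its support contains $0$. Every ball of radius $r\le1$ has mass at most $Cr^\beta$, and mass at least $cr^\beta$ if it is centered on the support.

Let $\nu$ be the product of the uniform law on $\mathbb T$ and $\nu'$. It is shift-invariant and satisfies the mass condition. Take $\psi_0=\psi$ and $p_0=(0,0)$, with $h\le n^{-\kappa_2}$.

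**The masks.** Put $z=n^{-1/\beta}$. For $0\le l\le l^*=\lfloor\log_2(1/z)\rfloor$, put $A_l=2^{-l}z/(l+1)^2$. The masks of level $l$ are of two types:
$$A_l\,\chi\Big(\frac{\|w-w'\|}{2^{-l}z}\Big)\qquad\text{and}\qquad A_l\,\chi\Big(\frac{\|w-w'\|}{z}\Big)\chi\big(2^l|u-u'|\big).$$
For the first type, $w'$ ranges over a maximal $2^{-l-1}z$-separated subset of $[0,1]^d$. For the second, $w'$ ranges over a maximal $z/2$-separated subset, and $u'$ over a maximal $2^{-l-1}$-separated subset of $\mathbb T$. Discard the masks with $\|w'\|\le z$. The remaining ones are $\psi_1,\dots,\psi_K$, and they vanish near $p_0$.

For a mask of level $l$, the derivatives $\nabla_w$, $\partial_u$, $\nabla_w\partial_u$ and $\partial_u^2$ are bounded by $C/(l+1)^2$. The last bound uses $2^lz\le1$. Masks of a given level have bounded overlap, so summing over $l$ gives the seminorm condition of Lemma 3.

For $p=(u,w)$, define the sets of points $(\tilde u,\tilde w)$
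$$N_l(p)=\{\|\tilde w-w\|\le2^{1-l}z\},\qquad N'_l(p)=\{\|\tilde w-w\|\le2z,\ |\tilde u-u|\le2^{1-l}\}.$$
If $\|w\|>2z$, each of these two sets contains the support of a retained mask that equals $A_l$ at $p$.

**Isolating the sample points.** Write $P_i=(u_i,w_i)$. Call $i$ *active* if $|u_i|<h$ and $\|w_i\|<h$. This has probability at most $Ch^b$.

Call $i$ *crowded at level $l$* if each of $N_l(P_i)$ and $N_l'(P_i)$ contains another sample point. Either one point lies in both sets, or two different points are involved. Since $nz^\beta=1$,
$$\mathbb P(i\text{ is crowded at level }l\mid P_i)\le n\,\nu(N_l\cap N_l')+n^2\nu(N_l)\nu(N_l')\le C2^{-lb}.\tag{8}$$

Let $E$ be the event that no active index has $\|w_i\|\le2z$ and no index is crowded at level $l^*$. For $n$ large,
$$\mathbb P(E^c)\le Cnhz^\beta+Cnz^b=C(h+z)\le1/4 .$$

On $E$, for each active $i$, let $l(i)$ be the first level at which $i$ is not crowded. Choose a mask of this level that equals $A_{l(i)}$ at $P_i$ and vanishes at all other sample points. Give it the coefficient $\psi(P_i)/A_{l(i)}$, and set all other coefficients to zero. Different indices use different masks, and $g(P_i)=0$ for every $i$.

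**The two costs.** If $l(i)=l\ge1$, then $i$ is crowded at level $l-1$. By (8),
$$\mathbb E[\mathbf 1_E\|\alpha\|^2]\le Cnh^{4+b}z^{-2}\sum_{l\ge0}(l+1)^42^{-l(b-2)}\le Cn^{1+2/\beta}h^{4+b}.$$
The series converges because $b>2$.

Next, let $Q_i$ be the number of active $i'$ with $\|w_{i'}-w_i\|\le2z$. For all $t$,
$$|g(P_i+t)|\le|\psi(P_i+t)|+h^2Q_i .$$
Counting triples of indices gives
$$\sum_iQ_i^2\le\sum_{i'\text{ active}}\big(\#\{i:\|w_i-w_{i'}\|\le4z\}\big)^2 .$$
Given $P_{i'}$, the count on the right is $1$ plus a binomial variable of bounded mean. Hence $\mathbb E\sum_iQ_i^2\le Cnh^b$. By shift-invariance, $\mathbb E\,\psi(P_i+t)^2\le Ch^{4+b}$. Thus
$$\mathbb E\Big[\mathbf 1_E\sum_{i,j}g(P_i+t_j)^2\Big]\le Cnmh^{4+b}.$$
Since $1+2/\beta=(4+b)\kappa_2$, Markov's inequality shows that Lemma 3 applies with $h=c\min\big((D/nm)^{1/(4+b)},n^{-\kappa_2}\big)$.

### B.5 The term $n^{-1/b}$

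Define $h$ by $(2h)^b=1/(2n)$. In the plane of the first two coordinates, put the density $bw^{b-1}$ on the segment $\{(w,0):2h\le w\le1\}$. Spread the remaining mass $(2h)^b$ uniformly on the circle of radius $h$ about the origin.

Balls of radius $r\le1$ centered on the segment have mass at least $cr^b$. A ball centered on the circle has mass at least $crh^{b-1}\ge c'r^b$ if $r\le4h$. If $4h<r\le1$, it contains $B(0,r/2)$, which has mass $(r/2)^b$. Dilating by a small constant $\rho$ therefore gives an $(a,b)$-standard measure $\mu$.

For a small constant $\gamma$, the fields
$$f_0=0,\qquad f_1(y)=\gamma\,\chi\big(\|y\|/(2\rho h)\big)\,(-y_2,y_1,0,\dots,0)$$
belong to $\operatorname{Lip}(L,M)$, and their flows preserve $\mu$. They differ by $\gamma\rho h$ on the circle. With probability at least $1/2$ no initial value lies on the circle, and the two fields then produce the same data. Hence $R_0\ge R_1\ge R_2\ge\gamma\rho h/4$.

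This completes (5) and (6), since for $b\le2$ the bound (6) reduces to $cn^{-1/b}$. ∎

## Appendix C. Proof of technical lemmas

### C.1 Proof of Lemma 1

Apply the Chernoff bound on an $h/16$-net of $\mathcal X$. If $C_1$ is large, then with probability at least $1-1/n$ every ball $B(y,h/8)$ with $y\in\mathcal X$ contains at least $cnh^b$ initial values. Condition on such a sample, and put $y_{ij}=\phi_{T_j}(X_i)$.

**Positions.** The mean of $W_{ij}$ is within $Ch$ of $y_{ij}$. Its noise $Z_{ij}$ is isotropic Gaussian, with variance at most $\varsigma^2=C/(nmh^{b+1})$ per coordinate. Since $nmh^{b+3}\ge(nm)^{1/(4+b)}$, we have $\varsigma\sqrt{\ln n}\le Ch$. There are at most $n^2$ pairs $(i,j)$.

In the free model, Gaussian concentration gives $\|Z_{ij}\|\le\varsigma(\sqrt D+\sqrt{8\ln n})\le Ch$ for all pairs, with probability at least $1-1/n$.

In the confined model, $y_{ij}\in\mathcal X$, so some sample point $y^*$ lies within $h$ of $y_{ij}$. The definition of $\hat y_{ij}$ gives
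$$\|\hat y_{ij}-y^*\|^2\le2\langle W_{ij}-y^*,\hat y_{ij}-y^*\rangle .$$
Thus $\|\hat y_{ij}-y^*\|\le Ch+2\max_e|\langle Z_{ij},e\rangle|$, where $e$ ranges over the at most $n$ directions from $y^*$ to other sample points. With probability at least $1-2/n$, all these inner products are bounded by $\varsigma\sqrt{8\ln n}$.

In both cases $\max_{i,j}\|\hat y_{ij}-y_{ij}\|\le C_2h$ on an event of probability at least $1-3/n$. This event depends only on the $X_i$ and the $\bar Y^1_{ij}$. Its complement contributes at most $6M/n\le Ch$ to the risk.

**Selected pairs.** Take $K_0=C_2+e^{LT}+12MT$. Every $t\in[0,T]$ is within $6\Delta\le12Th$ of some $T_j$. Hence every trajectory passing within $e^{LT}h$ of $x$ during $[0,T]$ appears in $\mathcal I$. It follows that $V_h\subset V$ and $|\mathcal I|\ge cnh^b$.

In the confined model, $\phi_{-T_j}(x)\in\mathcal X$ for each $j$. Every initial value $X_i$ within $h$ of this point gives $(i,j)\in\mathcal I$. So $|\mathcal I|\ge cnh^bJ\ge c'nh^{b-1}$.

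**Velocities.** All selected pairs satisfy $\|y_{ij}-x\|\le Ch$. Given the $X_i$ and the $\bar Y^1_{ij}$, the average of the selected $\hat v_{ij}$ is therefore Gaussian, with mean within $Ch$ of $f(x)$. Its covariance is isotropic, with variance per coordinate
$$\frac{2\sigma^2}{k\Delta^2|\mathcal I|}\le\frac C{mh^3|\mathcal I|}.$$
For $F=\mathbb R^D$, $V$ or $V_\infty$, its projection onto $F$ has conditional risk at most
$$Ch+\operatorname{dist}(f(x),F)+C\Big(\frac{\dim F}{mh^3|\mathcal I|}\Big)^{1/2}.$$
The three assertions follow from the lower bounds on $|\mathcal I|$, from $\dim V\le|\mathcal I|$ and from $\dim V_\infty\le n$. ∎

### C.2 Proof of Lemma 2

We enlarge a subspace in rounds, each of which halves its distance to a tube around the past of $x$. Repeated sampling of a residual, followed by a last variance reduction step, comes from Monte Carlo approximation (Wasilkowski and Woźniakowski, 2007; Krieg, 2019). Lemma 4 is an elementary fixed-vector form of the subspace bounds of Rudi, Canas and Rosasco (2013), proved with ridge weights as in Bach (2017). The ingredient specific to flows is Lemma 5.

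Write $g_e(y)=\langle e,y-x\rangle$ and $\|g\|_U^2=\int_Ug^2\,d\mu$.

**Lemma 4.** *Let $F$ be a subspace, $U\subset\mathcal X$ a Borel set and $\zeta>0$, with $\operatorname{dist}(y-x,F)\le\zeta$ for $y\in U$. Draw $n'$ independent points $X_i\sim\mu$, and let $F'=F+\operatorname{span}\{X_i-x:X_i\in U\}$. For every $u\in\mathbb R^D$,*
$$\mathbb E\operatorname{dist}(u,F')\le\sup\big\{\langle e,u\rangle:\ \|e\|\le1,\ \|g_e\|_U\le\zeta/\sqrt{n'}\big\}.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $F^\perp$. Put
$$G(y)=\mathbf 1_U(y)\,\Pi(y-x),\quad\Sigma=\int GG^\top d\mu,\quad\lambda=\zeta^2/n',\quad w=(\Sigma+\lambda I)^{-1}\Pi u\in F^\perp .$$
The vector $\hat u=\frac1{n'}\sum_i\langle w,G(X_i)\rangle G(X_i)$ lies in $F'$ and has mean $\Pi u-\lambda w$. Since $\|G\|\le\zeta$,
$$\mathbb E\operatorname{dist}(u,F')^2\le\mathbb E\|\hat u-\Pi u\|^2\le\lambda^2\|w\|^2+\lambda\langle w,\Sigma w\rangle=\lambda\langle w,u\rangle=:\Gamma^2 .$$
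If $\Gamma=0$ we are done. Otherwise $e=\lambda w/\Gamma$ satisfies $\|e\|\le1$, $\|g_e\|_U^2=\langle e,\Sigma e\rangle\le\lambda$ and $\langle e,u\rangle=\Gamma$. ∎

**Tubes.** Let $q=1/\kappa_1=\max(b,2\beta)$. For a constant $A_0>0$ chosen below, put
$$\eta=\ell^{A_0}n^{-1/q},\qquad\delta=\eta^{\frac{q+4}{b+4}},\qquad N=\lceil3\log_2n\rceil,\qquad\tau=N^{-2},\qquad v=\|f(x)\| .$$
For $n$ large, $1/n\le\eta\le1$, $\delta\le\eta$ and $\delta\le\ell^Cn^{-\kappa_2}$. If $v\le N^2\delta$, Lemma 2 is immediate, because $0\in V_h$. Assume that $v>N^2\delta$, and put $z=\eta^2/v$.

For $1\le k\le N$, define
$$U_k=\{y\in\mathcal X:\ \|\phi_t(y)-x\|\le k\delta\text{ for some }t\in[0,k\tau]\}.$$
For $n$ large, $N\tau\le T$ and $e^{LN\tau}\le2$. Every $y\in U_N$ then satisfies $\|y-x\|\le2N\delta+2vN\tau\le4v/N$. In particular,
$$\|y-x\|\le v,\qquad\|f(y)-f(x)\|\le v/2\qquad(y\in U_N).\tag{9}$$

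We also use the following rule.

> **(R)** Start in $U_k$ with $k<N$. Make finitely many moves backward along the flow, of total duration at most $\tau$, and jumps within $\mathcal X$, of total length at most $\delta/2$. Then the path stays in $U_{k+1}$.

Indeed, a backward move adds its duration to the time $t$ in the definition of the tube. A jump of length $r$ adds at most $e^{LN\tau}r\le2r$ to the distance.

**Lemma 5.** *There is a constant $A_1$, independent of $A_0$, such that with $\Lambda=\ell^{A_1}$ the following holds for $n$ large, $k<N$ and $\|e\|\le1$:*
$$\sup_{U_k}|g_e|\le\Lambda\big(z+\eta^{-q/2}\|g_e\|_{U_{k+1}}\big).$$

*Proof.* Write $g=g_e$. If $v\le\eta$, then (9) gives $|g|\le v\le z$ on $U_k$. Assume $v>\eta$. We prove that
$$\mu\{y\in U_{k+1}:|g(y)|>z\}\le\ell^{-b-2}\eta^q\quad\Longrightarrow\quad\sup_{U_k}|g|\le\ell^Cz.\tag{10}$$
The lemma then follows from Chebyshev's inequality, by applying (10) after dividing $e$ by $\max\big(1,\ell^{(b+2)/2}\eta^{-q/2}\|g\|_{U_{k+1}}/z\big)$.

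The idea is that an orbit arc on which $|g|$ is large must pass close to a point where $|g|$ is small. The difference between the two orbits persists for a long time. This produces a longer arc on which $|g|$ is large, and hence an even closer pair.

*Scales.* Define
$$\rho_0=\eta,\qquad\rho_{j+1}^\beta=\ell^{-\beta}\eta^{q-2}\rho_j,\qquad H_j=\frac{\tau z}{2\rho_j},$$
and let $j^*\ge1$ be the first index with $\rho_{j^*}<z$. For $j<j^*$,
$$\Big(\frac{\ell\rho_{j+1}}{\rho_j}\Big)^\beta=\begin{cases}(\rho_j/\eta)^{1-\beta},&\beta\le1,\\(\eta^2/\rho_j)^{\beta-1}\le M^{\beta-1},&\beta>1.\end{cases}$$
By induction, $\rho_{j+1}\le\rho_j/2$ for these $j$ when $n$ is large. Moreover $\rho_1=\eta^{(q-1)/\beta}/\ell\le\delta/\ell$, because $q\ge b$ implies $(q-1)/(b-1)\ge(q+4)/(b+4)$. Therefore
$$\sum_{j=1}^{j^*}\rho_j\le\delta/2,\qquad\sum_{j=0}^{j^*-1}H_j\le\tau.\tag{11}$$

To bound $j^*$, put $\lambda_j=\ln(\eta/\rho_j)$. Then $\lambda_0=0$, $\lambda_j\le\ln(M/\eta)$ for $j<j^*$, and
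$$\lambda_{j+1}=\ln\ell+\big(\lambda_j+(q-b)\ln(1/\eta)\big)/\beta .$$

- If $\beta<1$, then $\lambda_j\ge\beta^{1-j}\ln\ell$ for $j\ge1$, so $j^*\le C\ln\ln n$.
- If $\beta=1$, then $\lambda_j=j\sqrt{\ln n}$, so $j^*\le C\sqrt{\ln n}$.
- If $\beta>1$, then $\lambda_j=(1-\beta^{-j})\lambda_\infty$ with $\lambda_\infty=\ln(1/\eta)+\frac\beta{\beta-1}\ln\ell$. For $j<j^*$ and $n$ large, this forces $\beta^{-j}\lambda_\infty\ge1$, so $j^*\le C\ln\ln n$.

In every case $8\cdot4^{j^*}\le\ell^C$, with $C$ independent of $A_0$.

*The chain.* Put $a_j=4^{j^*-j}z$. Assume the hypothesis of (10), and suppose that $|g(y_0)|\ge8a_0$ for some $y_0\in U_k$. For each $j<j^*$ we construct a point $y_j$ such that
$$E_j=\{t\in[0,H_j]:|g(\phi_{-t}(y_j))|\ge a_j\}\quad\text{has length at least }H_j/2 .$$
Each $y_{j+1}$ is reached from $y_j$ by a backward move of duration at most $H_j$ and a jump of length at most $\rho_{j+1}$. By (11) and (R), the arcs used below lie in $U_{k+1}$, and so do the intersections of the balls used below with $\mathcal X$.

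For $j=0$, by (9), the function $t\mapsto g(\phi_{-t}(y_0))$ has a $2Lv$-Lipschitz derivative on $[0,H_0]$. It therefore differs from its tangent at $0$ by at most $LvH_0^2=L\tau^2z/4\le z$. On at least half of an interval, an affine function has modulus at least a quarter of its modulus at the left endpoint. Since $2a_0-z\ge a_0$, the set $E_0$ has the required length.

Suppose that $y_j$ is constructed. By (9),
$$\|\phi_{-t}(y_j)-\phi_{-t'}(y_j)\|\ge v|t-t'|/2\qquad(t,t'\in[0,H_j]).$$
A maximal subset of $E_j$ with gaps larger than $4\rho_{j+1}/v$ has at least $vH_j/(16\rho_{j+1})$ elements. The balls of radius $\rho_{j+1}$ about the corresponding orbit points are disjoint. For $n$ large, their total mass is at least
$$\frac a{16}\,vH_j\,\rho_{j+1}^\beta=\frac a{32}\,\tau\,\ell^{-\beta}\eta^q>\ell^{-b-2}\eta^q .$$
Hence there are $y''=\phi_{-t}(y_j)$ with $t\in E_j$, and $y'\in\mathcal X$, such that $\|y'-y''\|\le\rho_{j+1}$ and $|g(y')|\le z$. In particular,
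$$a_j-z\le|g(y'')-g(y')|\le\rho_{j+1}.$$
If $j+1=j^*$, this reads $3z\le\rho_{j^*}<z$, a contradiction.

Otherwise, over $0\le t\le H_{j+1}$, the difference $g(\phi_{-t}(y''))-g(\phi_{-t}(y'))$ changes by at most $2L\rho_{j+1}H_{j+1}\le z$. Its modulus thus stays at least $a_j-2z\ge2a_{j+1}$. At each time, one of the two orbits has $|g|\ge a_{j+1}$. One of $y'$ and $y''$ can therefore serve as $y_{j+1}$.

The chain ends in a contradiction. So $\sup_{U_k}|g|\le8a_0\le\ell^Cz$, which proves (10). ∎

**Approximating the tube.** Put $n'=\lceil256\Lambda^2\eta^{-q}\rceil$. Suppose that a subspace $F$ satisfies $\operatorname{dist}(y-x,F)\le\zeta$ on $U_{k+1}$, where $\zeta\ge16\Lambda z$.

Fix $y\in U_k$. By Lemmas 4 and 5, a fresh batch of $n'$ points gives
$$\mathbb E\operatorname{dist}(y-x,F')\le\Lambda\big(z+\eta^{-q/2}\zeta/\sqrt{n'}\big)\le\zeta/8 .$$
The distance is thus at most $\zeta/4$ with probability at least $1/2$. Use $N^2$ independent batches and add the resulting subspaces. The failure probability drops to $2^{-N^2}$.

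The set $U_k$ has a $z$-net of at most $Cn^{2b}$ points. With probability at least $1-n^{-2}$, the distance is therefore at most $\zeta/4+z\le\zeta/2$ on all of $U_k$.

Start with $F=\{0\}$ on $U_N$, where the distance is at most $v$ by (9). Perform $N-1$ rounds, using $\zeta=\max(2^{-j}v,16\Lambda z)$ after $j$ rounds. For $n$ large, $2^{1-N}v\le z$. With probability at least $1-Nn^{-2}$, we obtain a subspace $F$ such that
$$\sup_{y\in U_1}\operatorname{dist}(y-x,F)\le16\Lambda\eta^2/v.\tag{12}$$
Take $A_0=2A_1+4$. The rounds then use at most $N^3n'\le n/2$ points. Only initial values in $U_N$ enter the subspaces, here and below, so all of them are contained in $V_h$ for $h\ge N\delta$.

**From positions to the velocity.** Let $0<r\le v$ and $t=\tau r/v$. If $y\in\mathcal X$ and $\|y-x\|\le\min(r,\delta)$, the orbit from $\phi_{-t}(y)$ to $y$ lies in $U_1\cap B(x,3r)$. Hence, for $\|e\|\le1$,
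$$|\langle e,f(x)\rangle|\le3Lr+\frac v{\tau r}\big(|g_e(y)|+|g_e(\phi_{-t}(y))|\big).\tag{13}$$

*Confined model.* If $v\le\eta$, then $\operatorname{dist}(f(x),F)\le\eta$. Otherwise apply (13) with $y=x$, $r=\eta$ and $e\perp F$. Together with (12), this gives
$$\operatorname{dist}(f(x),F)\le C\Lambda\eta/\tau\le\ell^Cn^{-\kappa_1}.$$

*Stationary model.* Apply (13) with $r=\delta$, and take the root mean square with respect to $\mu$ over $y\in B(x,\delta)$. Since $\phi_{-t}$ preserves $\mu$,
$$|\langle e,f(x)\rangle|\le C\delta+\frac{Cv}{\tau\delta^{1+b/2}}\|g_e\|_{U_1}.$$
Apply Lemma 4 on $U_1$, with the bound (12), with $u=f(x)$, and with the unused points, of which there are at least $n/2$. Conditionally on $F$,
$$\mathbb E\operatorname{dist}(f(x),F')\le C\delta+\frac{C\Lambda\eta^2}{\tau\delta^{1+b/2}\sqrt n}\le\frac{C\Lambda\delta}\tau\le\ell^Cn^{-\kappa_2},$$
because $\eta^2n^{-1/2}\le\eta^{2+q/2}=\delta^{2+b/2}$.

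In both models, the failure of (12) adds at most $MNn^{-2}$ to the expectation. Lemma 2 follows by taking $A$ large. ∎
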